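# Learning All Base Station ON/OFF Configurations in Polynomially Many Slots from Restless Traffic and Scalar Cell Reports

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network of $Y$ base stations (BS) has $2^Y-1$ ON/OFF configurations, and a bandit policy that treats them as unrelated arms must try them all. This paper shows that polynomially many slots suffice to estimate the mean energy efficiency (EE) of every configuration, without knowing the positions, the channel gains or the traffic map. The result needs four assumptions:

- Calls form a stationary Poisson population and outlast a slot with probability bounded away from 0 and 1.
- Path loss is a power law, with arbitrary shadowing that is constant on each of $M$ unknown zones.
- Calls attach to the strongest active BS, or to the nearest one under bounded gain ratios.
- On request, a BS reports one scalar statistic of the signal quality of its calls.

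Accuracy $\varepsilon$ then takes $\tilde O(\varepsilon^{-2})$ slots times a polynomial in $Y$, $M$ and the mean number of calls. The offline computation is not polynomial. After $H$ such slots, the policy has regret $\tilde O(\sqrt T+T/\sqrt H)$, up to a polynomial factor, on any later Poisson traffic dominated by a multiple of the earlier one. Restlessness is essential: with memoryless traffic and the same real-valued reports, the estimation task can take $Y^{\Omega(\log Y)}$ slots. Finally, with arbitrary channels and only the EE reward, the worst-case learning time is $\exp(\Theta(\sqrt{Y\log(1/\varepsilon)}))$ for $2^{-Y}\le\varepsilon\le Y^{-2}$.

**Keywords:** Energy efficiency, base station switching, restless bandit, transfer learning, sample complexity.

## 1 Introduction

Putting lightly loaded BS to sleep saves energy, but the decisions are coupled. Turning one BS off moves its calls to other cells and changes the interference everywhere. The coupling depends on propagation and demand, which the operator knows poorly, so it is natural to learn the best configuration on the live network.

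Modi, Mary and Moy [1] formulated this task as a restless multi-armed bandit with one arm per configuration. Their policy needs no channel model, and it reuses earlier observations to start faster. They also identified two limits. The policy tries all $2^Y-1$ arms, which rules out a network of 50 BS. Moreover, transfer becomes harmful when the arrival rate changes substantially.

This paper removes both limits, given one scalar report per slot and the channel condition of Section 3.4. The tool is the temporal dependence of traffic, which restless bandit analyses usually treat as a nuisance. A call that survives a slot is observed under two configurations. The covariance of consecutive reports is therefore an inner product between these configurations, even though individual calls are never identified. Such inner products can certify that an untried configuration behaves like a linear combination of tried ones.

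### 1.1 Related Work

Switching rules and actor-critic policies were developed in [2, 3]. The guarantee of [1] uses the regenerative cycles of [4] and bounds the plays of each suboptimal arm separately. Recently, Gilkar and Ghatak [5] applied a combinatorial bandit to BS sleeping, and noted that the usual guarantees may fail because the reward is not monotone. We know of no earlier polynomial bound for learning all configurations under unknown interference. Work on biased historical data [6, 7] transfers the reward estimates of individual arms. Here, relations between arms are transferred instead.

Growing a spanning set of prefixes is a familiar device in query learning of low-rank sequence models [8, 9, 10]. Those results control average error under the model's distribution, whereas switching requires accuracy at every configuration. Covariances of Poisson counts have long been used in network tomography [11]. We also use the determinant potential of linear bandits [12], barycentric spanners [13], elimination with approximate features [14], and the Laplace representation of the rate [15].

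The square-root exponent in Section 4.2 goes back to approximate inclusion-exclusion [16]. It also appears when choice models are learned from small slates [17], and our upper bound there follows the method of lossy population recovery [18]. Hiding a parity, as in Section 4.1, is a standard lower-bound device for mixtures [19].

### 1.2 Contributions

- Under Condition 1, with persistent calls and cell reports, all configurations are learned in polynomially many slots (Theorem 1). Load and minimum-rate constraints can be included up to an arbitrarily small margin (Corollary 1).
- The learned features remain valid for every traffic map dominated by a multiple of the original one. This gives a regret bound with transfer (Theorem 2).
- With memoryless traffic and the same real-valued reports, estimation needs superpolynomially many slots (Theorem 3).
- For arbitrary channels and the EE reward alone, the worst-case learning time at small $\varepsilon$ is determined up to a constant in the exponent (Theorem 4).

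### 1.3 Paper Structure

Section 2 gives the model. Section 3 presents the policy and its guarantees. Section 4 shows what happens when its assumptions are removed, and Section 5 concludes. The appendices contain the proofs.

## 2 Methods and Problem Formulation

### 2.1 Network Model

#### 2.1.1 BS Selection Rule and Channel Model

Let $\mathcal Y=\{1,\dots,Y\}$ with $Y\ge2$. A configuration is a nonempty set $S\subseteq\mathcal Y$ of active BS. A location $x\in\mathcal X$ receives power $g_m(x)>0$ from BS $m$ and has a preference order $\succ_x$ on $\mathcal Y$. It is served by its preferred active BS $k$. Put

$$y_k(S,x)=\frac{\sigma^2+\sum_{m\in S\setminus\{k\}}g_m(x)}{g_k(x)},\qquad \psi(y)=\ln\Big(1+\frac1{\phi+y}\Big).$$

Here $\sigma^2>0$ is the noise power and $\phi\in(0,1]$ is the self-interference factor of [1]. The signal to interference and noise ratio (SINR) is $1/(\phi+y)$, and the rate is $\psi(y)$. A call served by $k$ contributes $w_k\psi(y)$ to the EE. The weight $w_k$ is inversely proportional to the power consumed by $k$, and is scaled so that $w_k\psi(0)\le1$.

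#### 2.1.2 Traffic Profile

A call at $x$ remains for the next slot with probability $\rho(x)$, independently of everything else. New calls arrive as a Poisson process of intensity $(1-\rho)\lambda$. The system is stationary, so the calls of any slot form a Poisson process of intensity $\lambda$.

We assume $\lambda(\mathcal X)\le\Lambda$, where $\Lambda\ge1$, and $\rho\le1-\rho_0$, where $\rho_0>0$. Traffic is *persistent* if also $\rho\ge\rho_0$. It is *memoryless* if $\rho=0$.

#### 2.1.3 Feedback

In each slot, the controller chooses $S$ and one of two observations.

- The *EE reward* is the sum of $w_k\psi(y)$ over all calls.
- A *cell report* is the sum of $e^{-\zeta y}$ over the calls served by one BS $k$. The controller chooses $k$ and $\zeta$, with $\operatorname{Re}\zeta\ge0$.

Independent standard Gaussian noise is added, to both parts if $\zeta$ is not real. Cell reports are an addition to the feedback of [1]. A BS can compute them from the rates of its own calls.

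### 2.2 Problem Formulation

For a function $u$, define

$$F_k^u(S)=\int \mathbf 1\{k\text{ serves }x\}\,u(y_k(S,x))\,\lambda(dx),\qquad EE_\lambda(S)=\sum_k w_kF_k^\psi(S).$$

The learning task is to estimate $EE_\lambda(S)$ for all $S$ at once. The regret over $T$ slots is

$$T\max_S EE_\lambda(S)-\mathbb E\sum_{t=1}^T EE_\lambda(S_t).$$

For the constrained problem of [1], fix a minimum rate $\Theta\in(0,\psi(0))$ and a load threshold $\ell$. A configuration is *feasible* if $\lambda$-almost every call has rate at least $\Theta$, and the load $F_k^{1/\psi}(S)$ is at most $\ell$ for every $k$.

## 3 Learning Policy for Energy Efficient Network

### 3.1 System Model

Fix $k$ and $\zeta$. Define functions of $x$ by

$$q_0=e^{-\zeta\sigma^2/g_k},\qquad q_k=1,\qquad q_m=\mathbf 1\{k\succ_x m\}\,e^{-\zeta g_m/g_k}\quad(m\ne k).$$

All have modulus at most 1. For any $S\subseteq\mathcal Y$, a call at $x$ contributes

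$$\chi_S(x)=q_0(x)\prod_{m\in S}q_m(x)$$

to the report of $k$ in configuration $S\cup\{k\}$.

Let $\nu=\rho\lambda/\Lambda$, a measure of mass at most 1. Unmarked norms and inner products are those of $L^2(\nu)$. Playing $S\cup\{k\}$ and then $S'\cup\{k\}$ gives two reports with covariance $\Lambda\langle\chi_S,\chi_{S'}\rangle$ (Lemma 1).

### 3.2 Probe Selection

Write $z\in\{0,1\}^Y$ for the indicator vector of $S$. Let $S_{<j}$ and $S_{>j}$ be the parts of $S$ below and above $j$. The effects of adding BS $j$ to these parts are

$$\partial_j^-(S)=\chi_{S_{<j}\cup\{j\}}-\chi_{S_{<j}},\qquad \partial_j^+(S)=\chi_{S_{>j}\cup\{j\}}-\chi_{S_{>j}}.$$

Given *probes* $S^1,\dots,S^n$ with indicators $z^i$, and weights $c\in\mathbb C^n$, set

$$r_j^\pm=\sum_{i=1}^n c_i(z_j-z_j^i)\,\partial_j^\pm(S^i),\qquad V(S,c)=\sum_{j,\pm}\|r_j^\pm\|^2. \tag{1}$$

The residual $r_j^\pm$ measures the effect, on the weighted probes, of forcing BS $j$ into its state in $S$. The quantity $V(S,c)$ involves only inner products built from the probes. It can therefore be estimated for every $S$ without playing $S$.

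**Algorithm 1** (input $k$, $\zeta$ and $\delta\in(0,1/2]$)

1. Set $n=1$ and $S^1=\emptyset$.
2. For each $j$ and sign, estimate the inner products among the functions $\chi$ occurring in $\partial_j^\pm(S^1),\dots,\partial_j^\pm(S^n)$, to within $\delta^2/(32Yn)$. Substitute them in (1), and call the real part of the result $\hat V$.
3. Call $c$ a *certificate* for $S$ if $\sum_i c_i=1$, $\|c\|_2\le2$ and $\hat V(S,c)\le9\delta^2$.
4. If some $S$ has no certificate, append it to the probes and return to step 2. Otherwise, output the probes and one certificate $c(S)$ for each $S$.

For real $\zeta$, the weights are taken real.

### 3.3 Transfer Learning Policy

The rate $\psi$ is close to a short positive combination of real exponentials. The policy runs Algorithm 1 for each BS and each exponential. It then forms a feature vector $\Phi(S)$ from the monomials of degree at most four in $z$ and the certificates.

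The EE is nearly linear in $\Phi(S)$, with error of order $\delta^2$. This stays true when the traffic changes, although the linear coefficients change. A later period therefore keeps $\Phi$, discards all old reward estimates, and runs phased elimination on the EE reward.

### 3.4 Convergence Analysis

**Condition 1** *The area $\mathcal X\subseteq\mathbb R^2$ is divided into at most $M$ measurable zones. In zone $i$,*

$$g_m(x)=G_{i,m}\,(|x-p_m|^2+h_m^2)^{-\alpha/2},$$

*where $\alpha$, $G_{i,m}$ and $h_m$ are positive. Either all calls prefer stronger BS, in which case put $A=1$, or all calls prefer nearer BS and $g_m(x)\le A\,g_k(x)$ whenever $k\succ_x m$, for some $A\ge1$. Ties are broken by index.*

The case $M=1$ is pure path loss. One-point zones allow an arbitrary gain matrix on $M$ locations under strongest-signal association.

The controller knows $Y,M,A,\Lambda,\rho_0,\alpha,\phi$ and the $w_k$. It does not know the zones, $G_{i,m}$, $p_m$, $h_m$, $\sigma$, $\rho$ or $\lambda$.

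Below, $\mathcal P$ denotes a factor, not always the same one, bounded by a fixed polynomial in $Y,M,A,\Lambda,1/\rho_0$ and in the logarithms of the other parameters. Constants may depend on $\alpha$ and $\phi$.

**Theorem 1** *Assume Condition 1 and persistent traffic, and let $\varepsilon,\beta\in(0,1)$. Each of the following holds with probability at least $1-\beta$.*

*(i) In $\mathcal P\varepsilon^{-2}$ slots, using EE rewards and cell reports with real $\zeta$, the policy estimates $EE_\lambda(S)$ to within $\varepsilon$ for all $S$ simultaneously.*

*(ii) Fix $y_0$. Let $u:[0,\infty)\to[0,1]$ be $K$-Lipschitz and constant on $[y_0,\infty)$. In $\mathcal P\cdot\mathrm{poly}(K,1/\varepsilon)$ slots, using cell reports with complex $\zeta$, the policy estimates $F_k^u(S)$ to within $\varepsilon$ for all $k$ and $S$ simultaneously.*

**Corollary 1** *Under the same assumptions, fix $\Theta$ and suppose that a feasible configuration exists. Let $\varepsilon<\min(1,\Theta/2)$. In $\mathcal P\cdot\mathrm{poly}(1/\varepsilon)$ slots, with probability at least $1-\beta$, the policy finds a configuration such that:*

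- *its EE is at least that of the best feasible configuration minus $\varepsilon$;*
- *the mean number of calls with rate below $\Theta-\varepsilon$ is at most $\varepsilon$;*
- *every load is at most $\ell+\varepsilon$, rates below $\Theta$ being counted as $\Theta$.*

**Theorem 2** *Assume Condition 1, and let the policy probe for $H$ slots under persistent traffic $\lambda$. Consider $T$ later slots in the same network, with any traffic as in Section 2.1.2 whose intensity satisfies $\lambda'\le C\lambda$ for a known $C\ge1$. Using only the EE reward in these slots, the policy has regret at most*

$$\mathcal P\cdot\mathrm{poly}(C)\,\big(\sqrt T+T/\sqrt H\big).$$

*With no history, persistent traffic and cell reports give regret at most $\mathcal P\,T^{2/3}$.*

*Proof* The three results are proved in Appendix A. □

The bound does not require $\lambda'$ to be close to $\lambda$. For instance, the fortyfold increase in arrival rate that causes negative transfer in [1] only sets $C=40$. New traffic in places that had none is not covered.

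### 3.5 Complexity and Scalability Issues

The polynomial bounds count slots on the live network. Step 4 and the final maximization search over all configurations offline, and we claim no polynomial running time for them. The polynomials have large degree and have not been optimized. Probing switches BS often and may violate the service constraints, and the regret bounds concern unconstrained EE.

## 4 Results and Discussion

### 4.1 Performance under Memoryless Traffic

Theorem 1(i) fails when calls do not persist.

**Theorem 3** *Let $2\le r\le Y-1$. Consider memoryless traffic with $\Lambda=1$, and networks satisfying Condition 1 with nearest-BS association, $A=3$ and $M=(Y+2)4^r$. Suppose that a policy uses EE rewards and cell reports with real $\zeta$. Suppose that on every such network, with probability at least $2/3$, it estimates all $EE_\lambda(S)$ to within $\varepsilon=e^{-6r}/(Y\psi(0))$. Then it needs at least*

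$$\tfrac13\big((Y-1)/r\big)^{r-1}$$

*slots.*

*Proof* See Appendix B. □

For $r=\lceil\ln Y\rceil$, both $M$ and $1/\varepsilon$ are polynomial in $Y$, while the lower bound is $Y^{\Omega(\log Y)}$. On the same networks, with the same feedback and $\rho=1/2$, Theorem 1(i) is polynomial.

### 4.2 Performance with the EE Reward Alone

We now drop cell reports, persistence and Condition 1. Trying every configuration is still unnecessary, but the worst case remains far from polynomial.

**Theorem 4** *Allow arbitrary gains and preference orders, and only the EE reward.*

*(i) For $2^{-Y}\le\varepsilon<1$, all $EE_\lambda(S)$ can be estimated to within $\varepsilon\Lambda$, with probability at least $1-\beta$, in*

$$\mathrm{poly}\big(\Lambda,1/\rho_0,\log(1/\beta)\big)\,\exp\big(O(\sqrt{Y\log(Y/\varepsilon)})\big)$$

*slots.*

*(ii) For large $Y$ and $2^{-Y}\le\varepsilon\le Y^{-2}$, finding an $\varepsilon$-optimal configuration with probability $2/3$ takes $\exp(\Omega(\sqrt{Y\log(1/\varepsilon)}))$ slots in the worst case. This holds with $\Lambda=1$, memoryless traffic, equal weights and strongest-signal association.*

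*Proof* See Appendix C. □

## 5 Conclusion

With persistent calls, scalar cell reports and zoned shadowing, all ON/OFF configurations can be learned in polynomially many slots. The learned relations between configurations survive large changes of traffic. Persistence cannot be removed from the estimation result with real-valued reports. It remains open whether persistence gives a polynomial bound under Condition 1 with the EE reward alone, and whether the search for an uncertified configuration can be made efficient.

## Appendix A: Proofs of Theorems 1 and 2

Each run has a slot budget fixed in advance and stops if it exceeds it. Failure probabilities are combined by a union bound.

### A.1 Estimation

**Lemma 1** *Let a call contribute $f(x)$ to an observation in one slot and $f'(x)$ to an observation in the next, where $|f|,|f'|\le1$. Then $\int f\,d\lambda$ and $\int\rho f\bar f'\,d\lambda$ can be estimated to within $\tau\in(0,1)$, with failure probability $\beta$, in $\mathcal P\tau^{-2}$ slots. The functions may be chosen from earlier observations.*

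*Proof* The calls present only in the first slot, only in the second, and in both form independent Poisson processes. The last has intensity $\rho\lambda$. Hence the first observation has mean $\int f\,d\lambda$, and the covariance of the two is $\int\rho f\bar f'\,d\lambda$. Their product has variance $O(\Lambda^4)$.

Let $N$ be the slot budget, and start one such experiment every $G$ slots. The calls that arrived since the previous experiment are independent across experiments. Completing them with independent copies of the older calls gives independent stationary pairs of populations. These pairs equal the true ones except with probability at most $2N\Lambda(1-\rho_0)^{G-2}$. Thus $G=O(\rho_0^{-1}\log(N\Lambda/\beta))$ suffices. Apply median-of-means to the two observations and to their product. □

### A.2 Certificates

**Lemma 2** *Suppose that every $\chi_S$ is within $\delta/(8\sqrt Y)$ of a fixed subspace of dimension $d\ge1$, and that all estimates in step 2 are accurate. Then Algorithm 1 stops with $n=O(Yd\log(Yd/\delta))$ probes. For every $S$, with $c=c(S)$:*

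*(a) $\|\chi_S-\sum_i c_i\chi_{S^i}\|\le4\sqrt Y\delta$.*

*(b) In $L^1(\nu)$, $\chi_S^2$ is within $80Y\sqrt n\,\delta^2$ of a polynomial of degree at most four in $(z,c)$. Its coefficients are bounded functions of $x$ that do not depend on $S$.*

*Proof* If $\|c\|_2\le2$, then $\|c\|_1^2\le4n$. Each inner product of two $\partial$'s has four terms, so

$$|\hat V-V|\le 2Y\cdot4\cdot4n\cdot\frac{\delta^2}{32Yn}=\delta^2. \tag{2}$$

*Termination.* In the direct sum $\mathbb C\oplus L^2(\nu)^{4Y}$, define

$$\Psi(S)=\Big(1,\ \big(\partial_j^\pm(S),\ z_j\partial_j^\pm(S)\big)_{j,\pm}\Big),\qquad \|\Psi(S)\|^2\le17Y.$$

Suppose that $\|\Psi(S)-\sum_i c_i\Psi(S^i)\|\le\delta$ for some $c$ with $\|c\|_2\le1$. Let $e$ and $e'$ be the two components of this difference for a given $j$ and sign. Then $r_j^\pm=e'-z_je$, so $V(S,c)\le2\delta^2$.

The first component gives $|\sum_i c_i-1|\le1/2$. Dividing $c$ by $\sum_i c_i$ gives weights of norm at most 2 with $V\le8\delta^2$. By (2), they form a certificate.

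Every appended probe $S$ therefore satisfies

$$\min_c\Big(\|c\|_2^2+\delta^{-2}\big\|\Psi(S)-\textstyle\sum_i c_i\Psi(S^i)\big\|^2\Big)>1.$$

Let $\Gamma$ be the Gram matrix of the vectors $\Psi(S^i)$. By the Schur complement formula, appending $S$ multiplies $\det(I+\Gamma/\delta^2)$ by one plus this minimum. The determinant is thus at least $2^{n-1}$.

On the other hand, every $\Psi(S)$ is within $\delta/2$ of a subspace of dimension $1+4Yd$. Split $\Gamma$ along this subspace and its orthogonal complement. For positive semidefinite $X$ and $X'$, we have $\ln\det(I+X+X')\le\ln\det(I+X)+\operatorname{tr}X'$. Hence

$$(n-1)\ln2\le(1+4Yd)\ln(1+17Yn/\delta^2)+n/4.$$

Since $\ln2>1/4$, the bound on $n$ follows.

*Part (a).* By (2), a certificate has $V\le10\delta^2$. So $\sum_j\|r_j^\pm\|\le4\sqrt Y\delta$ for each sign.

Put $B=\sum_i c_i\chi_{S^i}$. In all probes, replace the states of BS $Y,Y-1,\dots,1$ successively by their states in $S$. Since $\sum_i c_i=1$, this turns $B$ into $\chi_S$. Using $q_j^{z_j}-q_j^{z_j^i}=(z_j-z_j^i)(q_j-1)$, we obtain

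$$\chi_S-B=\sum_j r_j^-\prod_{m\in S_{>j}}q_m. \tag{3}$$

As $|q_m|\le1$, this proves (a).

*Part (b).* Put $B_j=\sum_i c_i\chi_{S^i_{>j}}$. The same replacement in the opposite order gives

$$\chi_{S_{>j}}-B_j=\sum_{l>j}r_l^+\prod_{m\in S,\ j<m<l}q_m,\qquad\text{so}\qquad\|\chi_{S_{>j}}-B_j\|\le4\sqrt Y\delta.$$

Write $B=q_0Q$, where $Q=\sum_i c_i\prod_{m\in S^i}q_m$ and $|Q|\le2\sqrt n$. By (3),

$$\chi_S^2=B^2+2Q\sum_j r_j^-\chi_{S_{>j}}+(\chi_S-B)^2.$$

Replace $\chi_{S_{>j}}$ by $B_j$ and drop the last term. By Cauchy–Schwarz, the error in $L^1(\nu)$ is at most $(4\sqrt n+1)\,16Y\delta^2\le80Y\sqrt n\,\delta^2$.

What remains is $B^2+2Q\sum_j r_j^-B_j$. Here $B$, $Q$ and $B_j$ are linear in $c$, and $r_j^-$ has degree two in $(z,c)$. □

### A.3 Dimension

**Lemma 3** *Assume Condition 1, and fix $k$ and $\zeta$ with $|\zeta|\le Z$, where $Z\ge1$. For $\eta\in(0,1/2)$, all $\chi_S$ are uniformly within $\eta$ of one space of dimension $M\cdot\mathrm{poly}(Y,A,Z,\log(1/\eta))$.*

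*Proof* Work in one zone, and put $s_m=|x-p_m|^2+h_m^2$. The ratio $a_m=g_m/g_k$ is a constant multiple of $(s_m/s_k)^{-\alpha/2}$. All the functions $s_m/s_k$ lie in the span of the four functions

$$1/s_k,\qquad x_1/s_k,\qquad x_2/s_k,\qquad |x|^2/s_k.$$

Let $\eta'=\eta/(4YZ)$. Partition the zone according to the preferences between $k$ and each $m$, and according to the comparisons of each $a_m$ with $A,A/2,A/4,\dots$, down to a threshold below $\eta'$. Each comparison is the sign of an affine function of $(x_1,x_2,|x|^2)$. An arrangement of $N$ planes in $\mathbb R^3$ has $O(N^3)$ faces, so there are $O((Y\log(A/\eta'))^3)$ pieces.

Fix a piece. If $S$ contains a BS preferred to $k$, then $\chi_S=0$ there. Otherwise, each $a_m$ with $m\in S\setminus\{k\}$ is either at most $\eta'$, or confined to an interval $[t,2t]$ with $t\le A$.

In the second case, $s_m/s_k$ varies by a factor of at most $2^{2/\alpha}$. The binomial series about the midpoint of its range converges geometrically. It approximates $a_m$ to within $\eta'$ by a polynomial in $s_m/s_k$ of degree $L_1=O(\log(A/\eta'))$.

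Thus $I=\sum_{m\in S\setminus\{k\}}a_m\in[0,AY]$ is within $Y\eta'$ of a polynomial $\hat I$ of degree $L_1$ in the four functions. It follows that $|e^{-\zeta\hat I}-e^{-\zeta I}|\le e^{\eta/4}-1\le\eta/2$. A Taylor polynomial of degree $L_2=O(AYZ+\log(1/\eta))$ approximates $e^{-\zeta\hat I}$ to within $\eta/2$.

On the piece, $\chi_S=q_0e^{-\zeta I}$ is therefore within $\eta$ of $q_0$ times a polynomial of degree at most $L_1L_2$ in four fixed functions. Summing the dimensions over pieces and zones proves the lemma. □

### A.4 Features

**Lemma 4** *Assume Condition 1 and persistent traffic. In $\mathcal P\delta^{-4}$ slots, with probability at least $1-\beta$, the policy constructs features $\Phi(S)\in\mathbb R^D$, with $D\le\mathcal P$, that have the following property. For every $C\ge1$ and every $\lambda'\le C\lambda$, there is a vector $\theta$ such that*

$$\max_S|EE_{\lambda'}(S)-\theta\cdot\Phi(S)|\le\xi,\qquad \xi=\mathcal P\,C\delta^2.$$

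*Proof* Frullani's integral gives

$$\psi(y)=\int_0^\infty e^{-\tau y}\,\kappa(d\tau),\qquad \kappa(d\tau)=e^{-\phi\tau}\,\frac{1-e^{-\tau}}{\tau}\,d\tau. \tag{4}$$

The measure $\kappa$ has mass $\psi(0)$. Discarding $\tau<\delta^2$, and $\tau$ above a threshold of order $\log(1/\delta)$, costs $O(\delta^2)$.

Divide the remaining range into dyadic intervals. For $\tau\in[t,2t]$,

$$e^{-\tau y}=e^{-2ty}\sum_{l\ge0}\frac{((2t-\tau)y)^l}{l!}.$$

The terms with $l\ge L$ contribute at most $2^{-L}$, uniformly in $y\ge0$. Use Gaussian quadrature for $\kappa$ with $L=O(\log(1/\delta))$ nodes on each interval. This approximates $\psi$ uniformly to within $O(\delta^2)$ by $\sum_l\kappa_le^{-\tau_ly}$. There are $O(\log^2(1/\delta))$ terms, with $\kappa_l>0$, $\sum_l\kappa_l\le\psi(0)$ and $\tau_l=O(\log(1/\delta))$.

Run Algorithm 1 for every $k$ and every $\zeta=\tau_l/2$. By Lemmas 1–3, each run uses at most $\mathcal P$ probes and $\mathcal P\delta^{-4}$ slots. When $k\in S$,

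$$\chi_S^2=\mathbf 1\{k\text{ serves }x\}\,e^{-\tau_ly_k(S,x)}.$$

Let $\Phi(S)$ list, for all runs, the monomials of degree at most four in $(z,c(S))$, multiplied by $z_k$. Persistence gives $\lambda'\le(C\Lambda/\rho_0)\nu$. Integrate Lemma 2(b) against $\lambda'$, and sum over the runs with weights $w_k\kappa_l$. □

### A.5 Completion of the Proofs

Any finite set of vectors in $\mathbb R^D$ contains at most $D$ members that express all the others with coefficients in $[-1,1]$. A basis of maximal volume has this property [13].

Choose such a spanner for the features of a set $\mathcal K$ of configurations. Measure the EE of its members to within $\tau/D$. By Lemma 4, the corresponding linear combinations estimate the EE throughout $\mathcal K$ with error at most

$$\tau+(D+1)\xi. \tag{5}$$

**Theorem 1(i).** Let $\mathcal K$ contain all configurations. Take $C=1$, $\tau=\varepsilon/2$ and $\delta^2=\varepsilon/\mathcal P$, with $\mathcal P$ large enough that $(D+1)\xi\le\varepsilon/2$. The total number of slots is $\mathcal P\varepsilon^{-2}$.

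**Theorem 1(ii).** Let $\eta=\varepsilon/(4\Lambda)$ and $y_1=y_0+\ln(1/\eta)$. On $[0,y_1]$, the function $e^y(u(y)-u(y_0))$ is bounded by $e^{y_0}$ and is $e^{y_0}(K+1)$-Lipschitz. Extend it evenly with period $2y_1$. A Fejér mean of order $\mathrm{poly}(K,1/\eta)$ approximates it to within $\eta$, with coefficients bounded by $e^{y_0}$.

Multiply this mean by $e^{-y}$ and add $u(y_0)$. The result is within $\eta$ of $u$ on $[0,y_1]$, and within $2\eta$ beyond $y_1$. It is a combination of polynomially many functions $e^{-\zeta y}$, with bounded coefficients and polynomially bounded $|\zeta|$.

Run Algorithm 1 for each $k$ and each such $\zeta$. Lemma 2(a) gives

$$\Big|\int\chi_S\,d\lambda-\sum_i c_i\int\chi_{S^i}\,d\lambda\Big|\le\frac{4\Lambda\sqrt Y\delta}{\rho_0}.$$

Choose $\delta$ inverse-polynomially small, and measure the probe means to inverse-polynomial accuracy. Lemmas 1–3 bound the number of slots.

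**Corollary 1.** Apply part (ii) to two functions. The first is $\Theta/\max(\psi,\Theta)$. The second is the ramp that equals 0 when $\psi\ge\Theta$, equals 1 when $\psi\le\Theta-\varepsilon$, and is linear in $\psi$ between. Estimate both statistics and the EE to within $\varepsilon'=\varepsilon\min(1,\Theta)/(2Y)$.

Maximize the estimated EE over configurations whose two estimates are at most $\Theta\ell+\varepsilon'$ and $\varepsilon'$, respectively, in every cell. Every feasible configuration passes this test, and the maximizer has the stated properties.

**Theorem 2.** Apply Lemma 4 with $\beta=1/H$ and $\delta^2=\mathcal P/\sqrt H$. If this would give $\delta>1/2$, the claimed bound is trivial.

In the target period, let $\mathcal K_1$ contain all configurations. In phase $l$, apply (5) to $\mathcal K_l$ with $\tau=2^{-l}$, playing only members of $\mathcal K_l$. Put $e_l=2^{-l}+(D+1)\xi$. Let $\mathcal K_{l+1}$ contain the configurations whose estimates are within $2e_l$ of the largest.

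When all estimates are accurate, an optimal configuration survives, and every survivor has gap at most $4e_l$. Phase $l$ can be given a length between $4^l$ and $\mathcal P\,\mathrm{poly}(C)\,4^l$. The regret is then at most

$$\mathcal P\,\mathrm{poly}(C)\sqrt T+4(D+1)\xi T.$$

Allow failure probability $1/T$ in the target period. The two failure events add at most $C\Lambda(1+T/H)$, which proves the first bound.

Without history, apply Theorem 1(i) with $\varepsilon=T^{-1/3}$ and $\beta=1/T$, and then play the estimated optimum. □

## Appendix B: Proof of Theorem 3

**Construction.** Place all locations so that their distance order is $1\succ2\succ\dots\succ Y$. Give each location its own zone, and set $w_k=w=1/\psi(0)$. Specify a location by numbers $b,a_1,\dots,a_Y$, with $g_m=\sigma^2a_m/b$. Then

$$y=\frac{b+\sum_{m\in S\setminus\{k\}}a_m}{a_k}.$$

For $U\subseteq\mathcal Y$ with $|U|\le r$, define a probability law $\mu_U$ on locations as follows. Draw $r$ pairs $(u_i,v_i)$ of independent fair bits, and assign distinct pairs to the members of $U$. Put

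$$b=1+\sum_{i=1}^r u_i,\qquad a_m=2+v_m-u_m\ \ (m\in U),\qquad a_m=2\ \ (m\notin U).$$

For $|U|=r$, let $\mu_U^*$ be this law conditioned on $\sum_i v_i$ being even. Its density with respect to $\mu_U$ is $1+(-1)^{\sum v_i}$.

For an $r$-subset $U$ of $\{2,\dots,Y\}$, define

$$\lambda_0=\frac1Y\sum_{m}\mu_{\{m\}},\qquad \lambda_U=\frac1Y\Big(\sum_{m\notin U}\mu_{\{m\}}+(r-1)\mu_\emptyset+\mu_U^*\Big).$$

Both have mass 1, use at most $(Y+2)4^r$ locations, and satisfy Condition 1 with $A=3$.

**Comparison of the two networks.** Fix $S$, with $s=|S|$ and server $k$. Under any $\mu_U$, the numerator of $y$ is $2s-1+\sum_i t_i$. Here $t_i=v_i$ if pair $i$ is assigned to a member of $S\setminus\{k\}$, and $t_i=u_i$ otherwise. The law of $y$ therefore depends on $U$ only through whether $k\in U$.

Consequently, if $\mu_U^*$ is replaced by $\mu_U$ in $\lambda_U$, the law of $y$ is exactly its law under $\lambda_0$. For every bounded function $f$,

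$$\int f(y)\,d(\lambda_U-\lambda_0)=\frac1Y\,\mathbb E_{\mu_U}\big[(-1)^{\sum v_i}f(y)\big]. \tag{6}$$

If $U\not\subseteq S$, some $v_i$ does not affect $y$, and (6) vanishes.

**One slot.** Suppose that $U\subseteq S$. A call contributes $h(y)$ to the observation, where $h$ is $w\psi$, $e^{-\zeta y}$ with $\zeta\ge0$, or zero. By (4), $h$ is analytic with $|h|\le1$ on $\operatorname{Re}y>0$.

Compare the two observation laws by replacing the calls one at a time. Convolving a test function bounded by 1 with the Gaussian noise gives an entire function $F$ with $|F(t)|\le e^{(\operatorname{Im}t)^2/2}$. The same holds after averaging over the contributions of the other calls. For $f=F\circ h$, Cauchy's estimate gives

$$|f^{(p)}(y)|\le e^{1/2}\,p!/y^p\qquad(y>0).$$

In (6), first average over the bits $v_i$ of $p=r-1$ members of $U\setminus\{k\}$. The result is, up to sign, $2^{-p}$ times a $p$-fold difference of $f$ with step $1/a_k$, at arguments at least $s/a_k$. Its modulus is at most $2^{-p}e^{1/2}p!/s^p\le(r/s)^{r-1}$.

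The mean number of calls is 1. So the two observation laws are within $(r/s)^{r-1}$ in total variation.

For uniformly random $U$, the event $U\subseteq S$ has probability at most $(s/(Y-1))^{r-1}$. The distance in one slot, averaged over $U$, is therefore at most $(r/(Y-1))^{r-1}$, whatever the action. Summing along the policy run under $\lambda_0$ bounds the average distance between $N$-slot transcripts by $N(r/(Y-1))^{r-1}$.

**The gap.** At $S=U\cup\{1\}$, we have $y=r+\frac12+\frac12\sum_i v_i$. By (6), the two EE values differ by $(w/Y)\,4^{-r}|\psi^{(r)}(y^*)|$ for some positive $y^*\le(3r+1)/2$. Since $\psi(y)=\int_\phi^{\phi+1}(t+y)^{-1}dt$,

$$|\psi^{(r)}(y^*)|\ge\frac{r!}{(4r)^{r+1}}\ge\frac{(4e)^{-r}}{4r}.$$

The gap thus exceeds $2we^{-6r}/Y=2\varepsilon$. A successful policy must make the transcript distance at least $1/3$ for every $U$, which proves the theorem. □

## Appendix C: Proof of Theorem 4

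### C.1 Upper Bound

We use [20, Theorem 5.1]. There are absolute constants $c_1,c_2>0$ such that, if $f$ is analytic in the unit disc with $|f(t)|\le1/(1-|t|)$, then

$$|f(0)|^{c_1/a}\le e^{c_2/a}\sup_{1-a\le t<1}|f(t)|\qquad(0<a\le1). \tag{7}$$

Let $S_p$ retain each member of $S$ independently with probability $p=1-t$, and put $EE_\lambda(\emptyset)=0$. By (4), with the functions $q_m$ defined from $k$ and $\zeta=\tau$,

$$G_S(t):=\frac{\mathbb E\,EE_\lambda(S_p)}{pY\Lambda}=\frac1{Y\Lambda}\sum_{k\in S}w_k\iint q_0\prod_{m\in S\setminus\{k\}}\big(q_m+t(1-q_m)\big)\,\kappa(d\tau)\,\lambda(dx).$$

This is a polynomial of degree below $Y$. Its coefficients are nonnegative and have sum at most 1. Its constant term is $EE_\lambda(S)/(Y\Lambda)$.

Put $L=\ln(2Y/\varepsilon)\le2Y$ and $a=\min(1/2,\sqrt{L/Y})$. Let

$$\gamma=\min\big\{a,\ e^{-c_2/a}(\varepsilon/2Y)^{c_1/a}\big\}=e^{-O(\sqrt{YL})}.$$

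Take the grid of positive multiples $p$ of $\gamma/(2Y)$ in $(0,a]$. For each $p$, repeatedly draw a set $W$ containing each BS independently with probability $p$. Play $W$ and record its reward $R$, with $R=0$ if $W$ is empty. For every $S$,

$$\frac{R\,\mathbf 1\{W\subseteq S\}}{(1-p)^{Y-|S|}\,pY\Lambda}$$

has mean $G_S(1-p)$ and variance $O(e^{4aY}/p^2)$.

Space the experiments as in Lemma 1. Median-of-means then estimates all these values to within $\gamma/2$, for all $S$ and all grid points, in the stated number of slots.

For each $S$, choose a polynomial $\hat G_S$ that fits the estimates to within $\gamma/2$ and has the degree and coefficient properties above. The function $f=(G_S-\hat G_S)/2$ is $Y$-Lipschitz on $[0,1]$, so $|f|\le\gamma$ on $[1-a,1]$. By (7), $|f(0)|\le\varepsilon/(2Y)$. Hence $Y\Lambda\hat G_S(0)$ is within $\varepsilon\Lambda$ of $EE_\lambda(S)$.

### C.2 Lower Bound

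For $2^{-n}\le\eta\le1/3$, a polynomial that approximates the AND of $n$ bits uniformly to within $\eta$ has degree at least $d=\Omega(\sqrt{n\log(1/\eta)})$ [21]. By linear programming duality, on any $n$-set $U$ there are two laws $P^+$ and $P^-$ of a random subset $J$ such that

$$\Delta(W):=P^+(W\subseteq J)-P^-(W\subseteq J)$$

vanishes for $|W|<d$ and satisfies $\Delta(U)>2\eta$. It also vanishes when $W\not\subseteq U$.

Take $w_k=1/\psi(0)$, and put

$$\omega=\psi(1)/\psi(0)<1,\qquad n=\lfloor(Y-1)/2\rfloor,\qquad \eta=\max\{3Y\varepsilon/(1-\omega),\,2^{-n}\}.$$

For large $Y$, we have $\eta\le1/3$ and $d=\Omega(\sqrt{Y\log(1/\varepsilon)})$. Let $U$ be a uniformly random $n$-subset of $\{2,\dots,Y\}$.

We first describe the network in the limit of infinite power ratios. For each $J\subseteq U$, order BS $2,\dots,Y$ with those outside $J$ first. For $1\le j\le Y-1$, create a location $(J,j)$ as follows. Its powers are widely separated, decrease along this order, and are far above the noise. BS 1 has the same power as the $j$-th BS.

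A call at $(J,j)$ earns $\omega$ if BS 1 is active and the $j$-th BS is the first active one in the order. Otherwise it earns 1. Assign the traffic as follows.

- Location $(J,j)$ has mass $P^+(J)/(3(Y-1))$ if $j\le Y-1-|J|$, and mass $P^-(J)/(3(Y-1))$ otherwise.
- A location with all powers widely separated and far above the noise, which always earns 1, brings the total mass up to $2/3$.
- Mass $1/6$ hears only BS 1.
- Mass $1/6$ hears only the other BS, with widely separated powers.

The last two groups earn 1 when a BS they hear is active, and 0 otherwise.

Write $W=S\setminus\{1\}$. If $1\notin S$ or $W=\emptyset$, the EE is $5/6$, and the reward law does not depend on $U$. Otherwise, the mass of calls earning $\omega$ is

$$\frac{P^+(W\not\subseteq J)+P^-(W\subseteq J)}{3(Y-1)}=\frac{1-\Delta(W)}{3(Y-1)},$$

and all other calls earn 1.

Call $S$ *informative* if $W\subseteq U$ and $|W|\ge d$. Every uninformative configuration has a reward law independent of $U$. Its EE falls short of that of $U\cup\{1\}$ by more than $2\eta(1-\omega)/(3(Y-1))>2\varepsilon$.

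A fixed configuration is informative with probability at most $2^{-d}$. Run the policy against the uninformative reward laws for $N$ slots. One of its plays, or its output, is informative with probability at most $(N+1)2^{-d}$. Until that happens, this run can be coupled to the true one. The success probability is therefore at most $(N+1)2^{-d}$.

For finite power ratios tending to infinity, the mean rewards converge. The reward laws converge in total variation because of the Gaussian noise. For sufficiently large finite ratios, success with probability $2/3$ thus still forces $N+1\ge2^{d-1}$. □
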